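\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\DG}{D^*_{\mathrm{Genie}}}
\newcommand{\DZ}{D^*_{\mathrm{Zero}}}
\newcommand{\DO}{D^*_{\mathrm{One}}}

\begin{document}
\sloppy
\title{A Short Proof of the Delay Bounds for Secrecy in a Two-Relay Erasure Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends a finite message to a destination through two relays, with zero error and with perfect secrecy from each relay separately. The links to the relays erase whole blocks according to an arbitrary fixed state sequence. Basciftci and Koksal found the optimal delay when the source knows the current state. They also showed that if each state is reported one block late, it suffices to wait until one further block reaches a relay. We give a short, self-contained proof of both results. For late reports, a single encoding formula replaces their two key queues. Its delay is immediate from its definition, and its secrecy follows from one bijection. We also show that the further block is necessary if the encoder must keep the message secret on every state sequence.
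\end{abstract}

\section{Introduction}
The time needed to deliver a secret message of fixed size depends on what the sender knows about the channel. Basciftci and Koksal~\cite{bk} studied this dependence in a network with two untrusted relays. The source broadcasts one packet per block, each relay either hears the packet or misses it, and the destination collects everything that the relays hear. The erasures follow no statistical law. The source may obtain the channel state information (CSI) of a block before communication begins, just before the block, or just after it.

Suppose that the message fills $k$ packets. In the first two cases, \cite[Theorem~1]{bk} shows that the optimal delay is the first time at which each relay has heard $k$ blocks that the other has missed. In the third case, \cite[Theorem~2]{bk} shows that the message can be delivered by the next block that either relay hears.

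The difficulty lies in the second result. The encoder of~\cite{bk} alternates between generating keys and sending data, and maintains two key queues whose updates depend on both the phase and the channel state. Its delay is obtained by an induction that computes the queue lengths and then splits into cases. We avoid this analysis by letting \emph{every packet heard by exactly one relay serve as a key, even if that packet carried data}. The times at which keys appear then depend on the channel alone, and there are no queue lengths to compute. The contributions are the following.
\begin{itemize}
\item We prove both theorems of~\cite{bk} for every block length, message size and state sequence. The proof includes the secrecy of the delayed-CSI encoder, a step that is not written out in~\cite{bk}. It uses no earlier result beyond basic properties of entropy.
\item We show that the upper bound of~\cite{bk} is the exact optimal delay among one-block delayed encoders that are secret on every state sequence.
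\end{itemize}

\emph{Related Work:}
Perfect secrecy, and the bound on key length that underlies our converse, go back to Shannon~\cite{shannon}. Wyner~\cite{wyner} showed that channel noise can provide secrecy, and Maurer~\cite{maurer} showed how public discussion turns differing observations into a key. In the coset codes of Ozarow and Wyner~\cite{ow}, the message is a list of parity checks of the transmitted word. Our code is of this kind, with the checks chosen as the feedback arrives.

Czap, Prabhakaran, Fragouli and Diggavi~\cite{czap} treat broadcast erasure channels with independent, identically distributed states and feedback. They use random packets heard by a single receiver as keys, repeat data packets that nobody hears, and reuse a key until another receiver hears a packet encrypted with it. The idea of drawing keys from earlier traffic appears in the dynamic secrets of Xiao, Gong and Towsley~\cite{xiao}, and in the work of Shah, Parameswaran and Sharma~\cite{shah}, where past messages act as keys.

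The closest work is~\cite{bk} itself. From it we take the model, the encoder of Section~\ref{sec:zero}, and the idea of masking a sub-message with one key from each relay. The converse in Section~\ref{sec:zero} is a condensed form of the one given there. What we add is the choice of keys in Section~\ref{sec:one}, the resulting proof, and the matching lower bound.

\section{System Model and Definitions}
Fix a block length $N\ge1$. A \emph{packet} is an element of $\{0,1\}^N$, and $\oplus$ is bitwise addition. In block $t$ the source sends a packet $X_t$, and the channel has state $s(t)=[s_1(t),s_2(t)]\in\{0,1\}^2$. Relay $i$ and the destination observe, respectively,
\begin{align*}
Z_{i,t}&=\begin{cases}X_t&\text{if } s_i(t)=1,\\ \emptyset&\text{otherwise,}\end{cases}\\
Y_t&=\begin{cases}X_t&\text{if } s(t)\ne[0,0],\\ \emptyset&\text{otherwise.}\end{cases}
\end{align*}
We write $Z_i^d$ and $Y^d$ for the observations in the first $d$ blocks. Blocks with states $[1,0]$, $[0,1]$, $[1,1]$ and $[0,0]$ are called \emph{on-off}, \emph{off-on}, \emph{on-on} and \emph{off-off}. A block of any of the first three types is an \emph{on block}. The sequence $s$ is arbitrary but fixed, and the relays and the destination may use it when decoding.

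The message $W$ is uniform on a set of $2^{NR_s}$ elements, rounded up if necessary, where $R_s>0$. Put $k=\lceil R_s\rceil$, so that
\begin{equation}\label{eq:size}
N(k-1)<H(W)\le Nk .
\end{equation}
Using any fixed injection, we write each message $w$ as $k$ packets $w_1,\dots,w_k$.

An encoder computes $X_t$ from the message, private randomness and its CSI. The CSI is all of $s$ in the \emph{genie-aided} set-up, $s(1),\dots,s(t)$ in the \emph{zero-block delayed} set-up, and $s(1),\dots,s(t-1)$ in the \emph{one-block delayed} set-up. A packet is \emph{fresh} if it is drawn uniformly, independently of the message and of all earlier draws.

\begin{definition}
An encoder \emph{achieves delay $D$ on $s$} if, under the state sequence $s$, the message is recoverable from $Y^D$ with error probability zero and
\[
H(W|Z_1^D)=H(W|Z_2^D)=H(W).
\]
It is \emph{universally secret} if these two equalities hold for every state sequence and every $D$.
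\end{definition}

Let $\DG$, $\DZ$ and $\DO$ be the least delays achievable on $s$ in the three set-ups, with $\min\emptyset=\infty$. An encoder may ignore part of its CSI, so
\begin{equation}\label{eq:order}
\DG\le\DZ\le\DO .
\end{equation}
One may take these minima over all encoders or only over universally secret ones. Theorems~\ref{thm:zero} and~\ref{thm:one} hold under both conventions: the converse uses only the given sequence $s$, while each upper bound is achieved on all sequences by a single universally secret encoder. The bounds do not depend on $N$, so they also apply when a code is required for every $N$, as in~\cite{bk}.

Finally, for $1\le j\le k$ let
\begin{align*}
a_j&=\text{the index of the $j$-th on-off block},\\
b_j&=\text{the index of the $j$-th off-on block},\\
c_j&=\text{the index of the first on block after }\max(a_j,b_j).
\end{align*}
An index is $\infty$ if the block does not exist.

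\section{The Delay with Genie-Aided and Zero-Block Delayed CSI}\label{sec:zero}
We begin with the two set-ups in which the source knows who will hear the current packet.

\begin{theorem}[{\cite[Theorem~1]{bk}}]\label{thm:zero}
For every state sequence,
\[
\DG=\DZ=\max(a_k,b_k).
\]
\end{theorem}

The right-hand side is the least $d$ such that the first $d$ blocks include at least $\lceil R_s\rceil$ on-off blocks and at least $\lceil R_s\rceil$ off-on blocks.

\begin{proof}
For achievability, draw fresh packets $K_1,\dots,K_k$. Send $w_j\oplus K_j$ in block $a_j$, send $K_j$ in block $b_j$, and send zeros in all other blocks. This needs only zero-block delayed CSI. The destination computes $w_j=X_{a_j}\oplus X_{b_j}$ for all $j$ by block $\max(a_k,b_k)$. Apart from the zeros, each relay sees independent uniform packets whatever $w$ is, so the encoder is universally secret.

Conversely, suppose that an encoder in any of the set-ups achieves delay $D$ on $s$. Let $m$ be the number of off-on blocks among the first $D$. The destination sees only $m$ packets that relay~1 does not, and $W$ is a function of $Y^D$. Hence
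\[
H(W)=H(W|Z_1^D)\le H(Y^D|Z_1^D)\le Nm .
\]
By~\eqref{eq:size} we get $m\ge k$, that is, $D\ge b_k$. Exchanging the relays gives $D\ge a_k$.
\end{proof}

\section{The Delay with One-Block Delayed CSI}\label{sec:one}
We now turn to the main theorem. Let $D'$ be the index of the first on block after block $\DZ$, or $\infty$ if there is none. By Theorem~\ref{thm:zero}, $D'=c_k$.

\begin{theorem}[{\cite[Theorem~2]{bk}}]\label{thm:one}
For every state sequence,
\[
\DZ\le\DO\le D' .
\]
A single universally secret encoder with one-block delayed CSI achieves delay $D'$ on every sequence for which $D'$ is finite.
\end{theorem}

\begin{proof}
The first inequality is part of~\eqref{eq:order}, so it remains to construct the encoder.

\emph{Encoding.} After an off-off block, the source repeats its last packet. Such a block shows nothing to anyone, so we may delete the off-off blocks and renumber the rest. Then $c_j=\max(a_j,b_j)+1$. The source sends
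\begin{equation}\label{eq:enc}
X_t=\begin{cases}
w_j\oplus X_{a_j}\oplus X_{b_j}&\text{if } t=c_j,\ 1\le j\le k,\\
\text{a fresh packet}&\text{otherwise.}
\end{cases}
\end{equation}
The rule is unambiguous, because the finite $c_j$ increase strictly with $j$. It needs only one-block delayed CSI, because $s(1),\dots,s(t-1)$ determine whether $t=c_j$ and, if so, the indices $a_j,b_j<t$.

\emph{Decoding.} By block $c_k$, which is block $D'$ in the original numbering, the destination knows every
\[
w_j=X_{a_j}\oplus X_{b_j}\oplus X_{c_j}.
\]

\emph{Secrecy.} Fix any $s$ and any $w$. For the analysis, keep a list of packets, initially empty. When a fresh packet is sent, append it. When $X_{c_j}$ is sent, write it in place of $X_{b_j}$. Just before this step, $X_{a_j}$ and $X_{b_j}$ occupy two different positions of the list, since only $X_{b_1},\dots,X_{b_{j-1}}$ have been overwritten.

The entries of the list are independent and uniform at all times. Appending a fresh packet preserves this property. So does overwriting, which by~\eqref{eq:enc} applies the bijection
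\[
(x,y)\longmapsto(x,\ w_j\oplus x\oplus y)
\]
to two entries and leaves the others unchanged.

Only packets from off-on blocks are ever overwritten. Thus every packet that relay~1 has heard is on the list, in a position determined by $s$. These packets are therefore independent and uniform whatever $w$ is, so the observations of relay~1 are independent of $W$ at all times. Exchanging the roles of $a_j$ and $b_j$ gives the same conclusion for relay~2.
\end{proof}

As an example, let $k=2$ and let the first five blocks be on-off, off-on, on-off, off-on and on-on. Then $X_1$, $X_2$ and $X_4$ are fresh, while
\[
X_3=w_1\oplus X_1\oplus X_2,\qquad X_5=w_2\oplus X_3\oplus X_4 .
\]
The packet $X_3$ both delivers $w_1$ and serves as a key for $w_2$. This double use is the reason that sending data never postpones the arrival of a key.

Both theorems of~\cite{bk} are now proved. A further short argument closes the gap between the two bounds.

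\begin{theorem}\label{thm:exact}
If encoders are required to be universally secret, then $\DO=D'$ for every state sequence.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:one}, it suffices to rule out a universally secret, one-block delayed encoder that achieves a finite delay $D<D'$ on $s$. Suppose that one exists, and put $T=\max(a_k,b_k)$. Theorem~\ref{thm:zero} gives $T\le D$. Every block $t$ with $T<t\le D$ is off-off, so $W$ is already recoverable from $Y^T$.

Form $\tilde s$ from $s$ by making block $T$ on-on. The packets $X_1,\dots,X_T$ do not depend on the state of block $T$, and the destination receives the same blocks as before. Hence $W$ is recoverable from $Y^T$ under $\tilde s$ as well. By universal secrecy, the encoder achieves delay $T$ on $\tilde s$. But the first $T$ blocks of $\tilde s$ include only $k-1$ on-off blocks or only $k-1$ off-on blocks. This contradicts Theorem~\ref{thm:zero}.
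\end{proof}

The hypothesis of Theorem~\ref{thm:exact} cannot be dropped. Without it, one could build a particular sequence $s$ into the encoder of Section~\ref{sec:zero} and achieve $\DZ$ on that sequence with no feedback, at the price of leaking the message on other sequences.

\section{Conclusion}
We have given a short proof of the delay theorems of Basciftci and Koksal for the two-relay block erasure network. Once data packets are allowed to serve as keys, each sub-message is the sum of three transmitted packets whose positions are read directly from the state sequence. For encoders that are secret on every state sequence, this code is optimal: learning the state one block late costs exactly the wait for one more on block.

\end{document}
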